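# Tight Error Floors for Randomly Scaled Adam under Shuffling in Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu (2026) proved that the original Adam, with its learning rate multiplied by independent exponential random variables, converges at rate $T^{-2/13}$ on nonsmooth nonconvex objectives with finite-variance noise. That theorem samples the data independently. In practice, the data are shuffled and read in epochs.

We show that the guarantee cannot be extended to shuffling, and we determine what replaces it. Consider averages of $n$ Lipschitz functions in a fixed dimension $d\ge4$, where $n$ exceeds an absolute constant and the allowed initial gap is not too small. As $T\to\infty$, the worst-case stationarity error of optimally tuned, randomly scaled Adam is $\Theta(n^{-1/4})$ under random reshuffling, and $\Theta(1)$ if one permutation is reused. The lower bounds hold for every base learning rate, every stabilizer, and all $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$. The hard instances depend on these parameters and on $T$.

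We also determine the effect of the momentum window $N=1/(1-\beta_1)$. With the other parameters tuned, the floor under reshuffling is $\Theta(N^{-1/3}+(N/n^2)^{1/5})$ for $N\le n/\log^2n$, and $\Theta(1)$ for $N\ge n^2$. Thus sending $\beta_1\to1$, which gives convergence under independent sampling, leaves a constant worst-case error under reshuffling.

## 1 Introduction

Convergence proofs for Adam (Kingma and Ba, 2015) on nonsmooth nonconvex objectives have moved steadily closer to the implemented algorithm. Early analyses clipped or damped the update and dropped the bias correction. Liu (2026) removed these modifications, keeping only a random multiplier on the learning rate. With $\beta_1=\beta_2=\beta$ and finite variance, the limiting error in that work is $O((1-\beta)^{1/4})$ as $\beta\to1$. Letting $\beta$ grow with the horizon $T$ gives the rate $T^{-2/13}$.

Liu compares this with the smooth theory of Zhang et al. (2022) and notes that the two noise models differ. One difference is that the smooth theory allows random reshuffling, whereas the nonsmooth theory needs a fresh independent sample at each step. This raises a question:

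<p align="center"><i>How much of the nonsmooth guarantee for Adam survives when the data are shuffled?</i></p>

The answer is not evident. Random scaling converts gradients along the step into differences of function values. In fixed dimension, these differences concentrate uniformly under sampling without replacement, which suggests that shuffling should be nearly harmless. However, random scaling says nothing about the gradient *perpendicular* to the step. We show that a perpendicular bias is enough to drive Adam uphill, and we compute the steepest slope on which this can happen.

### 1.1 Our Contributions

We use the algorithm, learning-rate distribution, output rule, and metric of Liu (2026), and change only the sampling. The following statements concern $n\ge n_0$ components with partial derivatives bounded by $G$, a fixed dimension $d\ge4$, and sufficiently large $T$. They assume $\lambda\Delta^2\ge G^3$, where $\Delta$ bounds the initial gap and $\lambda$ is the parameter of the metric.

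- **Lower bounds for all hyperparameters.** For every choice with $\beta_2>0$, some instance forces error $\Omega(Gn^{-1/4})$, whichever permutations are used. If one permutation is reused, the bound is $\Omega(G)$.
- **A matching upper bound.** Under random reshuffling, $\beta_1=\beta_2=1-n^{-3/4}$, stabilizer $\epsilon=G$, and base learning rate $T^{-1/5}$ attain limiting error $O(Gn^{-1/4})$.
- **The dependence on momentum.** We determine the floor under reshuffling, up to constants depending on $d$, whenever $N\le n/\log^2n$ or $N\ge n^2$. Its order is smallest at $N=n^{3/4}$. For the remaining values of $N$, our bounds need not match.
- **A separation from independent sampling.** Under the tuning of Liu (2026, Corollary 3), the same instance has error $O(T^{-2/13})$ with independent sampling and $\Omega(G)$ with reshuffling, once $T$ exceeds a fixed power of $n$.

### 1.2 Related Work

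**Adam in nonsmooth nonconvex optimization.** Online-to-nonconvex conversion is due to Cutkosky et al. (2023), and exponential scaling to Zhang and Cutkosky (2024). Ahn and Cutkosky (2024) and Xie et al. (2026) apply these tools to clipped or damped variants of Adam. Liu (2026) treats the original method, and Pang (2026) treats a vector form. All of these results use unbiased gradients.

**Lower bounds.** The counterexample of Reddi et al. (2018) exploits fluctuations of Adam's second-moment estimate. So do the heavy-tailed constructions of Jin et al. (2026). In our construction, that estimate is constant in the two coordinates responsible for the failure. Lower bounds for deterministic nonsmooth optimization (Jordan et al., 2023; Kornowski, 2026) do not cover random step lengths.

**Sampling without replacement.** The closest earlier work is Koren et al. (2022). They encode past examples in the iterate so that without-replacement SGD ascends a convex empirical risk, and we borrow this idea. Their dimension is exponential in $n$, and their lower bound $\Omega(n^{-1/4}K^{-3/4})$ on suboptimality vanishes with the number of epochs $K$. Our bound holds in dimension four, covers momentum and random step lengths, and does not decay with $K$. The exponent $1/4$ arises here from a different mechanism.

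For nonsmooth nonconvex sums, Pauwels (2021) and Josz et al. (2024) prove asymptotic results for incremental methods on a fixed objective. These are compatible with our worst-case bounds, whose instances depend on $T$.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The $j$-th coordinate of $x$ is $x[j]$, and $\nabla_j$ is the corresponding partial derivative. On $\mathbb R^2$, $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbol $\lesssim_d$ hides a factor depending only on $d$.

**Objective.** An *instance* consists of a starting point $x_1\in\mathbb R^d$ and differentiable functions $f_1,\dots,f_n$. The objective is $F=\frac1n\sum_if_i$.

**Assumption 1 (Bounded gap).** $F(x_1)-\inf F\le\Delta$.

**Assumption 2 (Lipschitz components).** $\|\nabla f_i(x)\|_\infty\le G$ for all $i$ and $x$.

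Under independent uniform sampling, these imply all five assumptions of Liu (2026), for every tail index in $(1,2]$ and with noise level $G$ in each coordinate.

**Sampling.** Step $t$ uses the component $i_t$. An *epoch* is a block of times $mn+1,\dots,(m+1)n$.

- An *epoch order* is an index sequence in which every epoch is a permutation of $[n]$.
- *Random reshuffling* draws these permutations independently and uniformly.
- A *fixed order* repeats one permutation. This covers shuffle-once and cyclic sampling.

**Metric.** Following Ahn and Cutkosky (2024), for $\lambda>0$ let
$$
\|\nabla F(x)\|_1^{[\lambda]}=\inf_{y:\ \mathbb Ey=x}\Big\{\|\mathbb E\nabla F(y)\|_1+\lambda\,\mathbb E\|y-x\|_2^2\Big\},
$$
where $y$ ranges over random vectors. Taking $y=x$ shows that this is at most $dG$.

**Output.** Put
$$
N=\frac1{1-\beta_1},\qquad w_t=\frac{1-\beta_1}{1-\beta_1^t},\qquad W_t=\sum_{r\le t}w_r .
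$$
The sequence $w_t$ is nonincreasing, and $\max\{1/N,1/t\}\le w_t\le1$. As in Liu (2026), the output is $\bar x_\tau$, where $\bar x_t=w_t\sum_{r\le t}\beta_1^{t-r}x_r$. The independent index $\tau$ satisfies $\Pr[\tau=t]=(1-\beta_1^t)/T$ for $t<T$ and $\Pr[\tau=T]=N(1-\beta_1^T)/T$. We study
$$
\mathrm{Err}_T=\mathbb E\,\|\nabla F(\bar x_\tau)\|_1^{[\lambda]} .
$$

**Three known facts.** The first is the integration by parts behind Zhang and Cutkosky (2024, Lemma 3.1).

**Fact 1.** If $u:[0,\infty)\to\mathbb R$ is Lipschitz and $\alpha\sim\mathrm{Exp}(1)$, then $\mathbb Eu(\alpha)-u(0)=\mathbb Eu'(\alpha)$.

**Fact 2 (Hájek–Rényi inequality; Chow, 1960).** Let $S_t$ be a square-integrable martingale with $S_0=0$, and let $W_t>0$ be deterministic and nondecreasing. For $u>0$,
$$
\Pr\Big[\sup_{t\ge t_0}\frac{|S_t|}{W_t}>u\Big]\le\frac1{u^2}\Big(\frac{\mathbb ES_{t_0}^2}{W_{t_0}^2}+\sum_{t>t_0}\frac{\mathbb E(S_t-S_{t-1})^2}{W_t^2}\Big).
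$$

**Fact 3 (Hoeffding, 1963).** Draw $r$ numbers without replacement from a finite population in $[-D,D]$. Their mean differs from the population mean by more than $uD$ with probability at most $2e^{-ru^2/2}$.

## 3 Shuffled Adam and Its Error Floors

> **Algorithm 1: Adam with a randomly scaled learning rate**
>
> **Input:** $x_1$, $\gamma>0$, $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, $\epsilon\ge0$. Set $m_0=v_0=0$.
>
> For $t=1,\dots,T$, with coordinatewise operations:
> 1. $g_t=\nabla f_{i_t}(x_t)$.
> 2. $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $\hat m_t=m_t/(1-\beta_1^t)$.
> 3. $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$ and $\hat v_t=v_t/(1-\beta_2^t)$.
> 4. $x_{t+1}=x_t+\alpha_t\delta_{t+1}$, where $\delta_{t+1}=-\gamma\hat m_t/(\epsilon+\sqrt{\hat v_t})$.
>
> The $\alpha_t\sim\mathrm{Exp}(1)$ are independent of each other and of the indices.

Our bounds are expressed through
$$
\varphi=\varphi(n,N)=
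\begin{cases}
N^{-1/3},&N\le n^{3/4},\\
(N/n^2)^{1/5},&n^{3/4}\le N\le n^2,\\
1,&N\ge n^2 .
\end{cases}
$$
Its minimum over $N$ is $n^{-1/4}$.

**Theorem 1 (Lower bound).** There are absolute constants $c,C,n_0$ with the following property. Let $n\ge n_0$, $d\ge4$, and $G,\Delta,\lambda>0$. Fix any hyperparameters of Algorithm 1 and any $T$ with
$$
\max\{T/N,\ \log T\}\ge n^C. \tag{1}
$$

**(a)** There is an instance with $C^\infty$ components, satisfying Assumptions 1 and 2, on which every epoch order gives
$$
\mathrm{Err}_T\ge c\min\{G\varphi,\ \lambda\Delta^2/G^2\}.
$$

**(b)** There is such an instance on which every fixed order gives $\mathrm{Err}_T\ge c\min\{G,\ \lambda\Delta^2/G^2\}$.

*Proof.* See Section 5.3. ∎

The instance is chosen before the permutations, so part (a) applies to random reshuffling. As usual in this setting, the Lipschitz constants of the gradients are unrestricted.

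**Theorem 2 (Upper bound).** Suppose Assumptions 1 and 2 hold and $T\ge n\ge4$. Run Algorithm 1 under random reshuffling with $\beta_1=\beta_2\in[1/2,1)$ and $\epsilon=G$. For every $\gamma>0$ and every integer $1\le L\le n/2$,
$$
\begin{aligned}
\mathrm{Err}_T\lesssim_d{}&G\Big(1+\frac NL\Big)\sqrt{\frac nL\Big(\frac1N+\frac{\log^2n}n+\frac{\Delta}{\gamma GT}+\frac NT\Big)}+\frac{GL}n\\
&+\frac{G(n+N)}T+\lambda\gamma^2n(n+N)^2 .
\end{aligned}
$$

*Proof.* See Section 5.4. ∎

The parameter $L$ appears only in the analysis.

For the corollaries, let $\mathcal E_T$ be the supremum of $\mathrm{Err}_T$ over instances satisfying Assumptions 1 and 2. We say that a sequence indexed by $T$ *has floor of order $X$* if its lower and upper limits lie in $[cX,C_dX]$, where $C_d$ depends only on $d$.

### 3.1 Error Floor with a Given Momentum Parameter

**Corollary 1.** Let $n\ge n_0$, $d\ge4$, and $\lambda\Delta^2\ge G^3$. Fix $\beta_1$ with $N\le n/\log^2n$ or $N\ge n^2$. Under random reshuffling, $\inf_{\gamma,\beta_2,\epsilon}\mathcal E_T$ has floor of order $G\varphi(n,N)$.

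*Proof.* The lower bound is Theorem 1(a). If $N<2$ or $N\ge n^2$, then $\varphi\ge1/2$ and the trivial bound $dG$ suffices. Otherwise, apply Theorem 2 with $\gamma=T^{-1/5}$ and $L=\lceil n\varphi/4\rceil$. Since $\log^2n/n\le1/N$,
$$
\limsup_{T\to\infty}\mathcal E_T\lesssim_dG\Big(\sqrt{\frac1{N\varphi}}+\sqrt{\frac N{n^2\varphi^3}}+\varphi\Big)\le3G\varphi .\qquad∎
$$

### 3.2 Error Floor with a Tuned Momentum Parameter

We now let every hyperparameter depend on $T$.

**Corollary 2.** Let $n\ge n_0$, $d\ge4$, and $\lambda\Delta^2\ge G^3$. Then $\inf_{\gamma,\beta_1,\beta_2,\epsilon}\mathcal E_T$ has floor of order $Gn^{-1/4}$ under random reshuffling, and of order $G$ under a fixed order.

*Proof.* Once $\log T\ge n^C$, Theorem 1 applies to all hyperparameters, and $\varphi\ge n^{-1/4}$. For the upper bound under reshuffling, use Corollary 1 with $N=n^{3/4}$, enlarging $n_0$ so that $n^{3/4}\le n/\log^2n$. For a fixed order, use the bound $dG$. ∎

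Liu (2026, Corollary 3) takes $\beta_1=\beta_2=1-(T+1)^{-8/13}$. For $\epsilon\le2G$ and a suitable $\gamma$, that result gives $\mathcal E_T=O(T^{-2/13})$ under independent sampling, with a constant depending only on $d,G,\Delta,\lambda$.

**Corollary 3.** Let $n\ge n_0$, $d\ge4$, $\lambda\Delta^2\ge G^3$, and $\beta_1=\beta_2=1-(T+1)^{-8/13}$. Under random reshuffling, $\mathcal E_T\ge cG$ for all $\gamma$, all $\epsilon$, and all $T\ge n^{C'}$, where $C'$ is an absolute constant.

*Proof.* For $C'$ large enough, $N\ge n^2$ and (1) holds. Apply Theorem 1(a). ∎

## 4 Understanding Shuffled Adam via a Steered Walk

We introduce a random walk in the plane whose momentum can be pushed sideways. We then state two lemmas: such pushes can make the walk climb, and shuffled Adam can be made to follow the walk. From now on, $\beta=\beta_1$.

### 4.1 The Steered Walk

Fix a slope $a$ and a steering bound $B$ with $0<a\le B\le1/4$. Put $k=\lceil Bn\rceil$ and $\ell=k+1$.

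For epoch orders, the first $\ell$ times of every epoch are *idle*. For fixed orders, only the times $t\le\ell$ are idle. All other times are *active*. In both settings,
$$
t\text{ active}\quad\Longrightarrow\quad t-k\ge2\ \text{ and }\ i_{t-k},\dots,i_t\text{ are distinct}. \tag{2}
$$

For $M\in\mathbb R^2\setminus\{0\}$, let $M^\perp=(-M[2],M[1])/|M|$, and let $0^\perp=(1,0)$. A *steering rule* specifies numbers $b_t(M,e)\in[-B,B]$ for $M\in\mathbb R^2$ and $e\in\{\pm1\}$, with $b_t=0$ at idle times. Set
$$
\mu_t(M,e)=(ae,0)+b_t(M,e)M^\perp .
$$

Given $R,s>0$, the *steered walk* starts from $Y_1=(R,0)$, $M_1=(1,1)$, and $e_1=1$. It evolves by
$$
Y_{t+1}=Y_t-s\alpha_tw_tM_t,\qquad e_{t+1}=\operatorname{sgn}Y_{t+1}[1],\qquad M_{t+1}=\beta M_t+\xi_{t+1}. \tag{3}
$$
Here $\alpha_t\sim\mathrm{Exp}(1)$ is fresh. Given the past and $\alpha_t$, the vector $\xi_{t+1}\in\{\pm1\}^2$ has independent coordinates and mean $\mu_{t+1}(M_t,e_{t+1})$. For each of the finitely many values of the $\xi$'s, $Y_{t+1}[1]$ is a nonconstant affine function of the $\alpha$'s, so it is almost surely nonzero.

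This is momentum SGD on $a|y[1]|$ with a bias perpendicular to the last step.

### 4.2 Steering Uphill

Let $\mathbb E_t$ denote expectation given everything up to $(Y_t,M_t)$. For an adapted process $X$, write $\mathcal DX_t=\mathbb E_tX_{t+1}-X_t$. The uphill component of the momentum at the end of step $t$ is
$$
U_t=-e_{t+1}M_t[1].
$$
The bias is perpendicular to $M_t$, so $\mathbb E_t\langle M_t,\xi_{t+1}\rangle=-a\,\mathbb E_tU_t$. Expanding $|M_{t+1}|^2$ gives the energy identity
$$
2\beta a\,\mathbb E_tU_t=2-(1-\beta^2)|M_t|^2-\mathcal D|M_t|^2. \tag{4}
$$

This identity gives the intuition for $\varphi$. Noise supplies two units of energy per step, and whatever friction does not remove must raise the objective. Steering can keep the momentum small by pointing the motion uphill, except during the roughly $an$ idle steps of each epoch. There the momentum grows to about $a\min\{an,N\}$, and friction removes about $a^3n\min\{an,N\}^2/N$. This loss is below the supply of order $n$ when $a\lesssim\varphi$.

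**Lemma 1.** Let $n\ge n_0$ and $\beta\in[0,1)$. There is a steering rule, with $a\ge c\varphi$ for epoch orders and $a\ge c$ for fixed orders, that has the following property. For all $R,s>0$, there is an adapted process $\Phi_t\ge0$ such that, for all $t$,
$$
\mathbb E_tU_t\ge c_1+\mathcal D\Phi_t,\qquad\mathbb E\big[\Phi_t^2+|M_t|^2\big]\le n^C .
$$
Here $c_1\in(0,1]$ is an absolute constant.

*Proof.* See Appendix A. ∎

### 4.3 Shuffled Adam Follows the Steered Walk

**Lemma 2.** Fix $d\ge4$, $T$, $R>0$, hyperparameters of Algorithm 1, and a steering rule with $an\ge10$. Let $s=\gamma/(1+\epsilon)$, and let $\Gamma\subseteq(\mathbb R^2)^T$ be a Borel set. There are $C^\infty$ functions $f_1,\dots,f_n$ such that, with $x_1=(R,0,\dots,0)$:

1. $\|\nabla f_i\|_\infty\le4$ everywhere, and $F(x_1)-\inf F\le2aR$.
2. $\operatorname{sgn}(x[1])\nabla_1F(x)\ge a/2$ whenever $|x[1]|\ge R/4$.
3. For every index sequence satisfying (2), the first two coordinates $y_t$ of Adam's iterates obey
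$$
\Pr[(y_t)_{t\le T}\in\Gamma]\ge\Pr[(Y_t)_{t\le T}\in\Gamma]-\tfrac1{10}.
$$

*Proof.* See Appendix B. ∎

The construction has three parts. Rapid oscillations round the first two gradient coordinates to $\pm1$, so bias correction makes $\hat v_t$ exactly $1$ there. The magnitude of $x[3]-x[4]$ records the history, including which components cannot come next. Finally, a step along $M_t$ preserves $\langle M_t^\perp,y\rangle$ whatever $\alpha_t$ is. The phase of an oscillation in that direction can therefore be read before the step and used after it.

## 5 Theoretical Analysis

### 5.1 The Walk Stays Away from the Minimum

**Lemma 3.** Use the rule of Lemma 1, and suppose that (1) holds with a sufficiently large $C$. Let $\bar Y_t=w_t\sum_{r\le t}\beta^{t-r}Y_r$. For all $R,s>0$, with probability at least $4/5$,
$$
|\bar Y_t[1]|\ge R/2\quad\text{for all }t\in[T/10,T].
$$

*Proof.* Let $H_t=|Y_t[1]|/s$. Fact 1 gives $\mathcal DH_t=w_t\mathbb E_tU_t$. Define
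$$
A_t=\frac{H_{t+1}-H_t}{w_t}-\Phi_{t+1}+\Phi_t .
$$
By Lemma 1, $\mathbb E_tA_t\ge c_1$. Since $|H_{t+1}-H_t|\le\alpha_tw_t|M_t|$, some fixed power $K$ of $n$ bounds $\mathbb EA_t^2$, $\mathbb E|M_t|^2$, and the deterministic number $\Phi_1$.

Let $S_t=\sum_{r\le t}w_r(A_r-\mathbb E_rA_r)$. Since $w_r$ is nonincreasing and $\Phi_r\ge0$, summation by parts gives $\sum_{r\le t}w_r(\Phi_{r+1}-\Phi_r)\ge-\Phi_1$. Hence
$$
H_{t+1}\ge H_1+c_1W_t+S_t-K. \tag{5}
$$

Put $t_0=\lfloor c_1T/(400K)\rfloor$. We have $W_{t_0}\ge\max\{t_0/N,\log t_0\}$, so (1) ensures $W_{t_0}\ge400K/c_1^2$. Also,
$$
\sum_{t\le t_0}w_t^2\le W_{t_0},\qquad\sum_{t>t_0}\frac{w_t^2}{W_t^2}\le\sum_{t>t_0}\Big(\frac1{W_{t-1}}-\frac1{W_t}\Big)\le\frac1{W_{t_0}}.
$$
Consider three events.

- $|S_t|\le c_1W_t/4$ for all $t\ge t_0$. By Fact 2, this fails with probability at most $32K/(c_1^2W_{t_0})$.
- $\alpha_tw_t|M_t|<c_1W_t/2$ for all $t>t_0$. By second moments and a union bound, this fails with probability at most $8K/(c_1^2W_{t_0})$.
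- $\sum_{t\le t_0}\alpha_tw_t|M_t|\le10KW_{t_0}$. By Markov's inequality, this fails with probability at most $1/10$.

All three hold with probability at least $4/5$. In that case, (5) gives $H_{t+1}\ge H_1+c_1W_t/2$ for $t\ge t_0$. By the second event, no step $t>t_0$ is long enough to change the sign of $Y_t[1]$. So there is a single sign $e$ with
$$
eY_t[1]\ge R+sc_1W_{t_0}/2\quad(t>t_0),\qquad|Y_t[1]|\le R+10sKW_{t_0}\quad(t\le t_0).
$$
For $t\ge T/10$, the first $t_0$ points have total weight $\rho\le t_0/t\le c_1/(40K)$ in $\bar Y_t$. Therefore
$$
e\bar Y_t[1]\ge(1-2\rho)R+sW_{t_0}\big((1-\rho)c_1/2-10K\rho\big)\ge R/2.\qquad∎
$$

### 5.2 Two Estimates under Random Reshuffling

Multiplying the components, $\epsilon$, and $\lambda$ by a common positive factor preserves the trajectory. It multiplies $G$, $\Delta$, and the error by that factor. Both theorems respect this scaling.

In this subsection, we assume the setting of Theorem 2 with $G=\epsilon=1$, and we extend the run by one step. Since $w_t\le2/N$ for $t\ge N$,
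$$
W_T\le N+\frac{2T}N,\qquad\|\delta_{t+1}\|_\infty\le\gamma,\qquad\|\delta_{t+1}\|_2\le2\gamma\|m_t\|_2\ \text{ for }t\ge N. \tag{6}
$$

**Lemma 4.** On every trajectory,
$$
-\sum_{t=1}^T\langle g_{t+1},\delta_{t+1}\rangle\ge\frac\gamma4\sum_{t=1}^T\|m_t\|_2^2-2d\gamma W_T .
$$

*Proof.* Work in one coordinate. Put $M_t=Nm_t$ and $h_t=w_t/(1+\sqrt{\hat v_t})\in[w_t/2,w_t]$. Then $\delta_{t+1}=-\gamma h_tM_t$ and $M_{t+1}=\beta M_t+g_{t+1}$.

For $t\ge2$, we have $\hat v_t\ge\rho\hat v_{t-1}$ with $\rho=\beta w_t/w_{t-1}\le1$. Thus $1+\sqrt{\hat v_t}\ge\sqrt\rho\,(1+\sqrt{\hat v_{t-1}})$, which implies $h_{t-1}\ge\sqrt\beta\,h_t$. Using also $h_1M_1^2\le1\le W_T$,
$$
\begin{aligned}
2\beta\sum_{t\le T}h_tM_tg_{t+1}&=\sum_{t\le T}h_t\big(M_{t+1}^2-\beta^2M_t^2-g_{t+1}^2\big)\\
&\ge(\sqrt\beta-\beta^2)\sum_{t\le T}h_tM_t^2-2W_T .
\end{aligned}
$$
Now use $\sqrt\beta-\beta^2\ge\beta/N$, $h_t\ge1/(2N)$, and $\beta\ge1/2$, and sum over the coordinates. ∎

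The next lemma shows that reshuffling creates little bias along the step. Let $r_t=n-(t\bmod n)$ be the number of indices available for step $t+1$.

**Lemma 5.** For every $t\ge1$,
$$
\Big|\mathbb E\big[\langle g_{t+1},\delta_{t+1}\rangle-F(x_{t+1})+F(x_t)\big]\Big|\lesssim_d\min\Big\{1,\sqrt{\frac{\log n}{r_t}}\Big\}\,\mathbb E\|\delta_{t+1}\|_1+\frac\gamma n .
$$

*Proof.* Let $F+H$ be the average of the available components. The function $H$ is $2$-Lipschitz in $\|\cdot\|_1$. Average over $i_{t+1}$ and then apply Fact 1 to $\alpha_t$. The expectation on the left becomes $\mathbb E[H(x_{t+1})-H(x_t)]$. If $n$ divides $t$, then $H=0$.

Otherwise, let $t_0=t-(t\bmod n)$. Condition on the earlier epochs and on all the multipliers. By (6), $x_t$ and $x_{t+1}$ lie in the cube with center $x_{t_0+1}$ and radius $\rho=\gamma(\alpha_{t_0+1}+\dots+\alpha_{t_0+n})$. This cube is now fixed, while the available indices form a uniform $r_t$-subset of $[n]$.

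Take a grid of $(2n^2+1)^d$ points that comes within $\ell_1$-distance $d\rho/n^2$ of every point of the cube. Let $u=\min\{2,C_d\sqrt{\log n/r_t}\}$ with $C_d$ large. By Fact 3 and a union bound, with probability at least $1-n^{-2}$, all grid points $x,x'$ satisfy $|H(x)-H(x')|\le u\|x-x'\|_1$. On this event,
$$
|H(x_{t+1})-H(x_t)|\le u\,\alpha_t\|\delta_{t+1}\|_1+8d\rho/n^2 .
$$
Off this event, the left side is at most $2d\rho$. Take expectations, using $\mathbb E\rho=\gamma n$ and the independence of $\alpha_t$ and $\delta_{t+1}$. ∎

### 5.3 Proof of Theorem 1

Rescale so that $G=4$. Take the rule of Lemma 1 for the relevant class of orders. Since $a\ge cn^{-1/4}$, we have $an\ge10$ for $n\ge n_0$. Set $R=\Delta/(2a)$ and apply Lemma 2 with $\Gamma$ the event of Lemma 3.

The resulting instance satisfies Assumptions 1 and 2. Since $\Pr[\tau<T/10]\le1/10$,
$$
\Pr\big[|\bar x_\tau[1]|\ge R/2\big]\ge0.7\cdot0.9 .
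$$

Fix $x$ with $|x[1]|\ge R/2$ and a random vector $y$ with mean $x$. Let $q=\Pr[\|y-x\|_2>R/4]$. If $q\le a/20$, then Lemma 2 gives
$$
\|\mathbb E\nabla F(y)\|_1\ge(1-q)a/2-4q\ge a/4 .
$$
Otherwise,
$$
\lambda\,\mathbb E\|y-x\|_2^2\ge\frac{\lambda aR^2}{320}\ge\frac{\lambda\Delta^2}{1280}.
$$
Hence $\mathrm{Err}_T\ge c\min\{a,\lambda\Delta^2\}$. The bounds on $a$ in Lemma 1 give both parts. ∎

### 5.4 Proof of Theorem 2

Rescale so that $G=1$, and let $S=\sum_{t\le T}\mathbb E\|m_t\|_2^2$.

**Step 1: the momentum is small on average.** We have $\sum_{t\le T}1/r_t\le C(T/n)\log n$. Combining Lemmas 4 and 5 with Assumption 1, (6), and Cauchy–Schwarz gives
$$
S\lesssim_d\frac\Delta\gamma+N+\frac TN+\frac Tn+\sqrt{\frac{ST\log^2n}n}.
$$
Consequently,
$$
\frac ST\lesssim_d\frac1N+\frac{\log^2n}n+\frac\Delta{\gamma T}+\frac NT. \tag{7}
$$

**Step 2: the start of an epoch gives a small average gradient.** Consider a complete epoch $t_0+1,\dots,t_0+n\le T$. The weights $p_j=\min\{j,2L-j\}/L^2$, for $0\le j\le2L$, sum to one. Since $g_t=N(m_t-\beta m_{t-1})$,
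$$
\sum_{j=1}^{2L-1}p_jg_{t_0+j}=\sum_{j=0}^{2L-1}N(p_j-\beta p_{j+1})\,m_{t_0+j},\qquad|N(p_j-\beta p_{j+1})|\le\frac1L+\frac N{L^2}.
$$
At these times, fewer than $2L$ components have been used in the epoch. Each coordinate of $g_t-\nabla F(x_t)$ is therefore a martingale difference bounded by $2$, plus a bias of size at most $4L/n$. As $\sum_jp_j^2\le1/L$,
$$
\mathbb E\Big\|\sum_jp_j\nabla F(x_{t_0+j})\Big\|_1\lesssim_d\Big(1+\frac NL\Big)\frac1L\sum_{j=0}^{2L-1}\mathbb E\|m_{t_0+j}\|_2+\frac Ln+\frac1{\sqrt L}. \tag{8}
$$

**Step 3: recentering.** Let $t$ belong to this epoch. Put
$$
\tilde x=\sum_jp_jx_{t_0+j},\qquad D^2=\sum_jp_j\|x_{t_0+j}-\bar x_t\|_2^2 .
$$
Give mass $(1-1/n)p_j$ to $x_{t_0+j}$ and mass $1/n$ to $\bar x_t-(n-1)(\tilde x-\bar x_t)$. This distribution has mean $\bar x_t$ and second central moment at most $nD^2$. Thus
$$
\|\nabla F(\bar x_t)\|_1^{[\lambda]}\le\Big\|\sum_jp_j\nabla F(x_{t_0+j})\Big\|_1+\frac dn+\lambda nD^2. \tag{9}
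$$
By (6), $\mathbb E\|x_r-x_{r'}\|_2^2\le2d\gamma^2(r-r')^2$. Under the weights defining $\bar x_t$, the lag $t-r$ is a truncated geometric variable with second moment at most $2N^2$. Jensen's inequality gives $\mathbb ED^2\lesssim_d\gamma^2(n+N)^2$.

**Step 4: averaging over $\tau$.** The time $T$ and any incomplete last epoch have total probability at most $(n+N)/T$, and the metric is at most $d$ there. Every other time has probability at most $1/T$. By Cauchy–Schwarz,
$$
\frac nT\sum_{t_0}\frac1L\sum_{j=0}^{2L-1}\mathbb E\|m_{t_0+j}\|_2\le\sqrt{\frac{2nS}{LT}},
$$
where the outer sum runs over complete epochs. Substitute (7) and (8) into (9). The term $L^{-1/2}$ is absorbed by the term containing $\log^2n/n$, and the theorem follows. ∎

## 6 Conclusion

Independent sampling cannot be replaced by shuffling in the nonsmooth guarantee for randomly scaled Adam. For $n\ge n_0$, fixed $d\ge4$, and $\lambda\Delta^2\ge G^3$, the best worst-case error as $T\to\infty$ is of order $Gn^{-1/4}$ under random reshuffling and of order $G$ under a fixed order. Under reshuffling, the right momentum window is set by the size of the dataset and should not grow with the horizon.

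Three questions remain. First, our bounds leave a gap for $n/\log^2n<N<n^2$, although this does not affect the optimally tuned floor. Second, the upper bound uses $\epsilon=G$, and we do not know whether $\epsilon=0$ attains the same floor. Third, we have not determined the floor for $d\le3$ or when $d$ grows with $n$.

## Appendix A. Proof of Lemma 1

We use two observations. First, $Y_t[1]$ can change sign only if $e_tM_t[1]>0$. Hence
$$
e_{t+1}M_t[1]\le e_tM_t[1]. \tag{10}
$$
Second, suppose that a deterministic sequence $u_t$ has sum at most $K\ge0$ on every interval. Then $P_t=\sup_{m\ge0}\sum_{r=t}^{t+m-1}u_r$ satisfies
$$
0\le P_t\le K,\qquad u_t\le P_t-P_{t+1}=-\mathcal DP_t. \tag{11}
$$

The absolute constants are chosen in this order: $c_0$ small, then $N_0\ge2$ large, then $n_0\ge N_0$ large.

### A.1 Short Momentum: $N\le N_0$

Take $B=1/4$, $q_0=1/(8N_0^2)$, and $a=Bq_0/4$. At active times, let $b_t(M,e)=-Be\,M^\perp[1]$. Define
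$$
X_t=-e_tM_t[1],\qquad J_t=(M_t^\perp[1])^2\,\mathbb 1[t+1\text{ active}].
$$
By (3), $\mathbb E_tX_{t+1}=\beta\,\mathbb E_tU_t-a+BJ_t$. By (10), $U_t\ge X_t$. Therefore
$$
(1-\beta)\mathbb E_tU_t\ge-\mathcal DX_t-a+BJ_t. \tag{12}
$$

With conditional probability at least $1/4$, we have $\xi_{t+1}[2]M_t[2]\ge0$. In that case $|M_{t+1}[2]|\ge1$, while $|M_{t+1}|^2\le2N_0^2$ always holds. Thus
$$
J_t=\mathbb E_tJ_{t+1}-\mathcal DJ_t\ge q_0\mathbb 1[t+2\text{ active}]-\mathcal DJ_t .
$$

Any $n$ consecutive times include at most $\ell\le n/2$ idle ones. Applying (11) to $u_t=\frac12-\mathbb 1[t+2\text{ active}]$ gives $\mathbb 1[t+2\text{ active}]\ge\frac12+\mathcal DP_t$ with $0\le P_t\le n$. Substituting into (12) yields
$$
\mathbb E_tU_t\ge Na+\mathcal D\big[N(Bq_0P_t-X_t-BJ_t)\big].
$$
The bracket is bounded in absolute value by $Cn$. Adding $Cn$ to it gives $\Phi_t$. Since $a$ is an absolute constant, this proves the lemma in this case.

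### A.2 Long Momentum: $N>N_0$

Take $a=c_0\varphi$ for epoch orders and $a=c_0$ for fixed orders. Set $B=60a$ and $\bar N=\min\{N,n^2\}\ge N_0$. For small $c_0$ and large $n_0$, we have $\ell\le62an$ and $97\ell\le n$. By (4), it suffices to keep the average of $|M_t|^2$ below $\bar N/2$.

**Step 1: the rule.** Write $M=r(\cos\theta,\sin\theta)$ and define
$$
\Lambda(\theta)=2-\frac{\sin\theta}{2+\cos\theta},\qquad V^\pm(M)=r\Lambda(\pm\theta),
$$
$$
V(M)=\min\{V^+(M),V^-(M)\}=2r-\frac{r\,|M[2]|}{2r+M[1]},\qquad V(0)=0 .
$$
We have $1\le\Lambda\le3$ and $\Lambda'(\theta)=-(1+2\cos\theta)/(2+\cos\theta)^2$. Hence $|\Lambda'|\le1$ everywhere, and $|\Lambda'|\ge1/18$ when $\cos\theta\ge-1/4$. The function $V$ is $4$-Lipschitz and satisfies $r\le V\le3r$.

For $M\ne0$, let $\tilde V=r\tilde\Lambda(\theta)$ be a branch attaining the minimum at $M$. Then
$$
\langle\nabla\tilde V(M),(a,0)+bM^\perp\rangle=a\tilde\Lambda\cos\theta+\tilde\Lambda'\,(b-a\sin\theta).
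$$
For $b=0$, this is at most $4a$. For $b=b^*(M):=-B\operatorname{sgn}\tilde\Lambda'$, it is at most
$$
a\tilde\Lambda\cos\theta-59a|\tilde\Lambda'|\le-a/4 .
$$
Indeed, the first term suffices if $\cos\theta\le-1/4$, and otherwise the sum is at most $3a-59a/18$.

At active times, use $b_t(M,e)=e\,b^*(eM[1],M[2])$, with $b^*(0)=0$. For $e=-1$, this is the mirror image of the rule for $e=1$.

**Step 2: one-step drift.** Put
$$
V_t=V(e_tM_t[1],M_t[2]),\qquad V_t'=V(e_{t+1}M_t[1],M_t[2]).
$$
By (10) and the formula for $V$, we have $V_t'\le V_t$.

Each branch is homogeneous of degree one and has Hessian norm at most $C/r$. Since $\beta\ge1/2$, there is an absolute constant $C_1\ge1$ such that, for $|M|\ge C_1/a$ and $\xi\in\{\pm1\}^2$,
$$
V(\beta M+\xi)\le\tilde V(\beta M+\xi)\le\beta V(M)+\langle\nabla\tilde V(M),\xi\rangle+a/8 .
$$
Let $\mathbb E_t'$ condition additionally on $\alpha_t$. When $|M_t|\ge C_1/a$, Step 1 gives
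$$
\mathbb E_t'V_{t+1}\le\beta V_t'+\begin{cases}5a,&t+1\text{ idle},\\-a/8,&t+1\text{ active}.\end{cases} \tag{13}
$$

**Step 3: a deterministic envelope.** Let $D_0=0$ and
$$
D_t=\begin{cases}\beta D_{t-1}+6a,&t\text{ idle},\\(\beta D_{t-1}-a/16)_+,&t\text{ active}.\end{cases}
$$
Starting from zero, $D_t$ reaches at most $6a\min\{\ell,N\}$ during an idle block. It returns to zero within $96\ell$ further steps, and so by the end of the epoch.

For fixed orders, it then stays zero. For epoch orders, it is periodic, and the mean of $D_t^2$ over an epoch is at most
$$
\frac{97\ell}n\cdot36a^2\min\{\ell,N\}^2\le Ca^3\min\{an,N\}^2\le Cc_0^3\bar N\le\frac{\bar N}{12}.
$$
The middle inequality uses $\varphi^3N^2=\bar N$ if $N\le n^{3/4}$, and $\varphi^5n^2=\bar N$ otherwise. In both settings, (11) provides $0\le P_t\le n^C$ with
$$
3D_t^2\le\bar N/4-\mathcal DP_t. \tag{14}
$$

**Step 4: fluctuations above the envelope.** We use an exponential drift argument in the style of Hajek (1982). Set
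$$
Z_t=V_t-D_t-3C_1/a,\qquad Z_t'=V_t'-D_t-3C_1/a\le Z_t .
$$
Since $|M_{t+1}-M_t|\le2\sqrt2$ and $|D_{t+1}-D_t|\le12a$, we have $|Z_{t+1}-Z_t'|\le12$. If $Z_t'>0$, then $|M_t|\ge C_1/a$ and $V_t'\ge D_t$. In that case, (13) gives $\mathbb E_t'[Z_{t+1}-Z_t']\le-a/16$.

Let $\psi(z)=\cosh(\omega z_+)$ with $0<\omega\le a/5000$. We have $\psi'\ge\omega(\psi-1)$, and $\psi'=0$ on $(-\infty,0]$. Within distance $12$ of $z$, $\psi''\le2\omega^2\psi(z)$ almost everywhere. Taylor's formula gives
$$
\begin{aligned}
\mathbb E_t'\psi(Z_{t+1})&\le\psi(Z_t')-\frac{a\omega}{16}\big(\psi(Z_t')-1\big)+144\omega^2\psi(Z_t')\\
&\le\Big(1-\frac{a\omega}{32}\Big)\psi(Z_t)+\frac{a\omega}{16}.
\end{aligned} \tag{15}
$$
Since $Z_1<0$, it follows that $\mathbb E\psi(Z_t)\le2$ for all $t$.

Now fix $\omega=10^{-4}a$. Applying the last bound with $2\omega$ gives $\mathbb E\psi(Z_t)^2\le2$. For an absolute constant $C_2$,
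$$
|M_t|^2\le3(Z_t)_+^2+3D_t^2+\frac{27C_1^2}{a^2}\le\frac{C_2}{a^2}\psi(Z_t)+3D_t^2. \tag{16}
$$
In particular, $\mathbb E|M_t|^4\le n^C$.

**Step 5: conclusion.** We have $a\ge c_0\bar N^{-1/3}$, so $2C_2/a^2\le\bar N/4$ once $N_0$ is large. Inequality (15) implies $\psi(Z_t)\le2-\frac{32}{a\omega}\mathcal D\psi(Z_t)$. Together with (14) and (16), this gives
$$
|M_t|^2\le\frac{\bar N}2-\mathcal D\Psi_t,\qquad\Psi_t=\frac{32C_2}{a^3\omega}\psi(Z_t)+P_t .
$$
Insert this into (4) and use $1-\beta^2\le2/\bar N$:
$$
2\beta a\,\mathbb E_tU_t\ge1+\mathcal D\big[2\Psi_t/\bar N-|M_t|^2\big].
$$
The bracket has second moment at most $n^C$. It is also at least $-n^C$, by $\Psi_t\ge c(Z_t)_+^4$, $\bar N\le n^2$, and the first inequality in (16). Add $n^C$ to the bracket and divide by $2\beta a$ to obtain $\Phi_t$. Since $cn^{-1/4}\le2\beta a\le1$, the lemma follows. ∎

## Appendix B. Proof of Lemma 2

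We first fix a small $\eta\in(0,\min\{1/10,aR/4\})$ and then let $\kappa\to0$. All $O(\cdot)$ and $o(\cdot)$ statements refer to this limit and are uniform in $x$. Write
$$
\tilde y=(x[1]-R,\ x[2]),\qquad z=x[3]-x[4].
$$

### B.1 Construction

**The common part.** For $e\in\{\pm1\}$, let $I_e=\{u:eu>\eta,\ |u-R|>\eta\}$. Choose smooth functions $q_{-1},q_0,q_1:\mathbb R\to[0,1]$ with disjoint supports such that:

- $q_e=1$ on $I_e$ for $e=\pm1$;
- $q_0=1$ near $R$, and $q_0$ is supported in $[R-\eta/2,R+\eta/2]$.

Let $|u|_\eta$ be a smooth $1$-Lipschitz function that is within $\eta$ of $|u|$ and equals $|u|$ for $|u|\ge\eta$. Set
$$
f^0(x)=a|x[1]|_\eta+(1-a)\int_{-\infty}^{x[1]}q_0(u)\,du+\kappa\,q_0(x[1])\sum_{j=2}^d\sin\frac{x[j]}\kappa .
$$
Then $\nabla f^0(x_1)=(1,\dots,1)$, and $\nabla f^0(x)=(ae,0,\dots,0)$ when $x[1]\in I_e$.

**Oscillations.** For $\mu\in[-\frac12,\frac12]$, take the arc of length $(1+\mu)/2$ centered at $0$ in $\mathbb R/\mathbb Z$. Let $p_\mu^{+}$ be its indicator convolved with a smooth probability density supported in $[-\eta/4,\eta/4]$. Let $p_\mu^-=1-p_\mu^+$. There are open arcs $J_\mu^\pm$ of length $(1\pm\mu)/2-\eta/2$ on which $p_\mu^\pm=1$, with $0\in J_\mu^+$. The function
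$$
S_\mu(u)=\int_0^u\big(p_\mu^+-p_\mu^--\mu\big)
$$
is smooth and $1$-periodic. It satisfies
$$
S_\mu'=\pm1-\mu\ \text{ on }J_\mu^\pm,\qquad|S_\mu'|\le1+|\mu|,\qquad\Big|\sum_{i=1}^nS_\mu'(u+i/n)\Big|\le4. \tag{17}
$$
The last bound holds because $S_\mu'$ has mean zero and total variation at most $4$ per period.

For $2\le t\le T$ and $j\in\{1,2\}$, choose distinct exponents $r_{t,j}\in(1,2)$ and put $\nu_{t,j}=\kappa^{-r_{t,j}}$. Also put $\nu_0=\kappa^{-3/2}$. Each of these frequencies $\nu$ satisfies $1/\nu=o(\kappa)$ and $\kappa^2\nu=o(1)$.

**Histories.** A *history at time $t$*, for $2\le t\le T+1$, is a sequence
$$
v=(i_r,e_r,\xi_r,\chi_r)_{r=2}^{t-1},\qquad i_r\in[n],\quad e_r,\chi_r\in\{\pm1\},\quad\xi_r\in\{\pm1\}^2 .
$$
The only history at time $2$ is the empty one. A history determines the momentum
$$
M(v)=\beta^{t-2}(1,1)+\sum_{r=2}^{t-1}\beta^{t-1-r}\xi_r .
$$
If $t$ is active and $i_{t-k},\dots,i_{t-1}$ are distinct, let $c_i(v)=-(n-k)/k$ for these $k$ indices and $c_i(v)=1$ for the others. In all other cases, let $c_i(v)=0$. Since $k\ge Bn$,
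$$
\sum_ic_i(v)=0,\qquad B|c_i(v)|\le1. \tag{18}
$$

**The record.** Let
$$
Q=\max\Big\{2,\ \frac{T(1+\epsilon)}{2\gamma\eta},\ \frac{2\gamma T}{\eta\sqrt{(1-\beta_2)\beta_2^T}}\Big\}.
$$
Number the nonempty histories $1,2,\dots$ in order of nondecreasing time. Give the $m$-th history the code $\zeta(v)=\kappa(16Q^2)^m$.

Choose a smooth cutoff $\rho_v:\mathbb R\to[0,1]$ that equals $1$ near $[\zeta(v)/Q,Q\zeta(v)]$ and is supported in $[\zeta(v)/(2Q),2Q\zeta(v)]$. For the empty history, choose a cutoff that equals $1$ near $0$ and is supported in $[-\kappa,\kappa]$. These supports are disjoint. We take each cutoff to be a fixed function of $z/\kappa$, so $\rho_v'=O(1/\kappa)$.

**The components.** Fix a history $v$ at time $t\le T$, a sign $e$, and an index $i$. Abbreviate
$$
b=b_t(M(v),e),\qquad\mu=\mu_t(M(v),e),\qquad u_j=\nu_{t,j}\tilde y[j]+i/n .
$$
Define
$$
\begin{aligned}
A_{v,e,i}(x)={}&\sum_{j=1}^2\frac{S_{\mu[j]}(u_j)}{\nu_{t,j}}+c_i(v)\,b\,\chi_{t-1}\,\frac{S_0\big(\nu_0\langle M(v)^\perp,\tilde y\rangle\big)}{\nu_0}\\
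&-z\sum_{\xi,\chi}\zeta(v')\,p_0^{\chi}\big(\nu_0\langle M(v')^\perp,\tilde y\rangle\big)\prod_{j=1}^2p_{\mu[j]}^{\xi[j]}(u_j).
\end{aligned} \tag{19}
$$
Here $v'$ is $v$ extended by $(i,e,\xi,\chi)$, and the second term is omitted when $t$ is idle. The three terms respectively round the gradient, steer, and record the outcome. Finally, let
$$
f_i(x)=f^0(x)+\sum_v\sum_{e=\pm1}\rho_v(z)\,q_e(x[1])\,A_{v,e,i}(x),
$$
where $v$ runs over histories at times $2,\dots,T$.

### B.2 Global Bounds

The summands in the double sum have disjoint supports. On the support of any one of them, $z$ and all codes are $O(\kappa)$, so $A_{v,e,i}=o(\kappa)$. Differentiating the cutoffs therefore contributes $o(1)$. The last term of (19) has gradient $O(\kappa+\kappa^2\max\nu)=o(1)$.

By (17) and (18), the first two terms contribute at most $3/2$ and $1$ to each partial derivative. Hence
$$
\|\nabla f_i\|_\infty\le1+\tfrac32+1+o(1)\le4 .
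$$

On averaging over $i$, the steering term cancels by (18). The rounding term contributes at most $4/n$ to $\nabla_1F$, by (17). Since $q_0\ge0$ is supported on the positive axis,
$$
\operatorname{sgn}(x[1])\nabla_1F(x)\ge a-4/n-o(1)\ge a/2\qquad\text{for }|x[1]|\ge\eta .
$$
Also, $\big|F(x)-a|x[1]|\big|\le2\eta$ for small $\kappa$. Thus $F(x_1)-\inf F\le aR+4\eta\le2aR$. This proves parts 1 and 2.

### B.3 The Trajectory

Fix an index sequence satisfying (2). A *path* $\pi=(e_t,\xi_t)_{t=2}^T$ determines the momenta $M_t$, the means $\mu_t=\mu_t(M_{t-1},e_t)$, and the linear maps
$$
\tilde Y_t(\alpha)=-s\sum_{r<t}\alpha_rw_rM_r .
$$
Let $\Omega_\pi$ be the set of $\alpha=(\alpha_1,\dots,\alpha_{T-1})$ such that, for all $2\le t\le T$:

- **(A)** $\alpha_{t-1}\in[\eta,1/\eta]$ and $R+\tilde Y_t[1]\in I_{e_t}$.
- **(B)** $\nu_{t,j}\tilde Y_t[j]+i_t/n\in J_{\mu_t[j]}^{\xi_t[j]}$ modulo $1$, for $j=1,2$.
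- **(C)** $\nu_0\langle M_t^\perp,\tilde Y_t\rangle\in J_0^{\chi_t}$ modulo $1$, for some sign $\chi_t$, which is then unique.

For $\alpha\in\Omega_\pi$, let $v_t$ be the resulting history at time $t$. We claim that, for $2\le t\le T$, Adam satisfies $y_t=Y_1+\tilde Y_t$, that $\rho_{v_t}=1$ near $z_t$, and that
$$
g_t=\big(\xi_t[1],\ \xi_t[2],\ -\zeta(v_{t+1}),\ \zeta(v_{t+1}),\ 0,\dots,0\big). \tag{20}
$$

Since $q_{\pm1}$ vanish near $R$, we have $g_1=(1,\dots,1)$. As $\beta_2>0$, all of Adam's denominators are positive, on or off $\Omega_\pi$. Moreover, $y_2=Y_1+\tilde Y_2$ and $z_2=0$. The first two assertions thus hold at $t=2$.

Suppose that they hold at time $t$ and that (20) holds at times $2,\dots,t-1$. By (A), $f_{i_t}=f^0+A_{v_t,e_t,i_t}$ near $x_t$. We differentiate the three terms of (19).

1. By (B) and (17), the rounding term contributes $\xi_t-\mu_t$ in the first two coordinates.
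2. If $t$ is active, then $c_{i_t}(v_t)=1$ by (2). The last step was parallel to $M_{t-1}$, so
$$
\langle M_{t-1}^\perp,\tilde Y_t\rangle=\langle M_{t-1}^\perp,\tilde Y_{t-1}\rangle .
$$
By (C) at time $t-1$, the factor $S_0'$ equals $\chi_{t-1}$. The steering term therefore contributes $b_tM_{t-1}^\perp$. The same formula holds at idle times, where $b_t=0$.
3. By (B) and (C), the recording term equals $-z\,\zeta(v_{t+1})$ near $x_t$.

Adding $\nabla f^0=(ae_t,0,\dots,0)$ gives (20).

It remains to advance to time $t+1\le T$. In the first two coordinates, all gradients so far are $\pm1$. Hence $\hat v_t=1$ there, and $y_{t+1}=y_t-s\alpha_tw_tM_t$.

In the next two coordinates, $\hat v_t[3]=\hat v_t[4]\in[(1-\beta_2)\beta_2^T,1]$ for small $\kappa$. Therefore
$$
z_{t+1}-z_t=\frac{2\gamma\alpha_tw_t}{\epsilon+\sqrt{\hat v_t[3]}}\sum_{r=2}^t\beta^{t-r}\zeta(v_{r+1}).
$$
The codes are positive and increase with time. Using (A), $w_t\ge1/T$, and $w_t\sum_r\beta^{t-r}\le1$, we obtain
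$$
\zeta(v_{t+1})/Q\le z_{t+1}\le Q\zeta(v_{t+1}).
$$
This completes the induction. In particular, on $\Omega_\pi$ the run of Adam determines $\pi$, so the sets $\Omega_\pi$ are disjoint.

### B.4 Probabilities

Let $E_\pi$ be the set of $\alpha$ that satisfy (A) and $(Y_1+\tilde Y_t)_{t\le T}\in\Gamma$. This set does not depend on $\kappa$.

For a nonzero integer vector $(l_{t,j})$, the linear form $\sum l_{t,j}\nu_{t,j}\tilde Y_t[j]$ has $\alpha_1$-coefficient $-s\sum l_{t,j}\nu_{t,j}$. This coefficient diverges as $\kappa\to0$, because the exponents $r_{t,j}$ are distinct.

Push the law of $\alpha$, restricted to $E_\pi$, forward to the torus by the phases in (B). By the Riemann–Lebesgue lemma, every nontrivial Fourier coefficient of this measure tends to zero. It therefore converges weakly to $\Pr[E_\pi]$ times the uniform measure.

For (C), each form $\langle M_t^\perp,\tilde Y_t\rangle$ is either identically zero or a nonzero linear form. In the first case, (C) holds at time $t$ because $0\in J_0^+$. In the second, the same Fourier argument shows that its failure probability tends to $\eta$. Hence
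$$
\liminf_{\kappa\to0}\Pr[E_\pi\cap\Omega_\pi]\ge\Pr[E_\pi]\prod_{t=2}^T\prod_{j=1}^2\frac{1+\xi_t[j]\mu_t[j]-\eta}2-T\eta .
$$

For $t\ge2$, we have $R+\tilde Y_t[1]\notin\{0,R\}$ almost surely. As $\eta\to0$, the right side thus tends to the probability that the steered walk takes the path $\pi$ and lies in $\Gamma$.

There are finitely many paths and finitely many index sequences of length $T$. Sum over $\pi$, and choose first $\eta$ and then $\kappa$ small enough. This gives part 3 for all the index sequences at once. ∎
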